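# How Deep May Coordinate Descent Step into the Interval of Minimizers?

Claude

*Autonomous unpublished manuscript*

## Abstract

When coordinate descent is applied to a linear program or a convex piecewise-affine function, the minimizers over one variable often form an interval. Staying at an end of this interval can stall the method, while Voráček and Werner showed that going to its mid-point can make it cycle. We ask how deep into the interval one may safely go, and find two exact thresholds. Consider a rule that pushes the variable inwards up to a fraction $\lambda$ of the interval, and runs in which the values of the affine functions and of the objective stay bounded. The rule converges on all problems with $n$ variables if and only if $\lambda\le 1/n$. It converges on all problems whose non-zero coefficients differ in magnitude by a factor of at most $\kappa$ if and only if $\lambda\le 1/(1+\kappa)$. Up to either threshold, the iterates travel a finite distance under every update order. Beyond the thresholds, there are problems with no fixed point at all. Finally, we show that every continuous rule that picks an interior point from the interval and the current value alone cycles on some polytope.

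## 1 Introduction

Coordinate descent is widely used for large linear programs and convex piecewise-affine functions. Its best-known instances are the convex message passing methods for MAP inference, such as max-sum diffusion (Werner, 2007) and its block-wise relative TRW-S (Kolmogorov, 2006). On such problems, the minimizers over one variable often form an interval, and a rule is needed to choose among them.

Werner & Průša (2019) and Werner et al. (2020) showed that one should choose from the relative interior of this interval. For continuous updates in a cyclic order, they proved that bounded iterates then approach the set of points from which no sequence of coordinate updates can improve the objective. This does not say that the iterates converge. Dlask & Werner (2020) used the mid-point of the interval to solve a class of linear programs, taking convergence as an assumption.

Voráček & Werner (2024) proved convergence to a fixed point for unconstrained minimization of a maximum of affine functions. They used a rule of Werner (2017), which discards the functions that do not depend on the current variable. This rule reads inactive affine functions, so it is not determined by the interval. For the mid-point rule, which needs only the interval, they found two opposite behaviours. With coefficients in $\{-1,0,1\}$, it coincides with their rule and so converges. On a certain polytope in $\mathbb R^3$, it cycles.

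The mid-point is the deepest possible choice, whereas any positive depth suffices to reach the relative interior. It is therefore natural to ask *which depths guarantee convergence*. We are not aware of earlier work on this question.

### 1.1 Contributions

Our *first contribution* (in §2) is a convergence theorem for rules of depth $\lambda$, on problems with or without constraints. It applies if
$$\lambda\le\frac1n\qquad\text{or}\qquad\lambda\le\frac1{1+\kappa},$$
where $n$ is the number of variables and $\kappa$ bounds the ratios of non-zero coefficients. The first condition does not involve the coefficients at all. We derive consequences for linear programs in §3.

For the second condition we use the energy of Voráček & Werner (2024), which is an extremum over permutations of weighted sums. Arguments based on sorted values have a precedent in transfer schemes for cooperative games (Stearns, 1968; Kalai et al., 1975). For the first condition we introduce a new energy, in which the extremum is taken over the *convex hull* of the permutations.

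Our *second contribution* (in §4) shows that both thresholds are exact for every rule of the given depth. The failure is stronger than cycling: no fixed point exists, so no starting point, damping or randomized order helps. We also show that the dependence on the problem is unavoidable, even for arbitrary continuous rules.

The two findings of Voráček and Werner thus lie on opposite sides of one boundary. Depth $\frac12$ is safe for $\kappa=1$ and for no larger $\kappa$, and it is safe for $n=2$ and for no larger $n$.

## 2 Coordinate Descent with Interior Rules

Let $A=[a_{ij}]\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $I\subseteq[m]$, and write $y=Ax+b$. A *problem* asks to minimize, on the polyhedron $X=\{x\mid y_i\le0\ \forall i\notin I\}$, a function of one of the forms
$$f(x)=\max_{i\in I}y_i, \tag{1}$$
$$f(x)=c^Tx+\sum_{i\in I}p_i|y_i|\qquad(p_i>0). \tag{2}$$
Form (1) covers every convex piecewise-affine function. Form (2) covers linear programs ($I=\emptyset$) and sums of hinge functions, since $\max\{y_i,0\}=(y_i+|y_i|)/2$.

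**Assumption 2.1.** For all $x\in X$ and $j\in[n]$, the feasible minimizers of $x_j\mapsto f(x)$ form a non-empty bounded interval $[l_j(x),u_j(x)]$.

We assume this throughout. It holds if $f$ has bounded sublevel sets on $X$. For (1) without constraints, it is the sign condition assumed by Voráček & Werner (2024). It implies that $A$ has no zero column.

A problem has *ratio at most $\kappa$* if $|a_{ij}|\le\kappa|a_{i'j}|$ whenever $a_{i'j}\neq0$. We denote by $\Delta$ the largest number of variables that share a row of $A$ with a given variable, including itself. Thus $\Delta\le n$.

**Definition 2.2.** Let $0<\lambda\le\frac12$. A *rule of depth $\lambda$* is a continuous map $\psi\colon[0,1]\to[0,1]$ such that $\psi(1-t)=1-\psi(t)$ and
$$t<\psi(t)\le\lambda\quad\text{for }t<\lambda,\qquad\psi(t)=t\quad\text{for }\lambda\le t\le\tfrac12.$$
We write $\mu=(1-\lambda)/\lambda\ge1$.

An *update* of variable $j$ consists of two steps.

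1. *Descent step.* Move $x_j$ to the nearest point of $[l_j,u_j]$.
2. *Centering step.* If $l_j<u_j$, write $x_j=l_j+t(u_j-l_j)$ and replace $t$ with $\psi(t)$.

**Example 2.3.** The mid-point rule $\psi(t)=\frac12$ has depth $\frac12$. So do its damped versions $\psi(t)=t+\nu(\frac12-t)$ with $0<\nu<1$. The *clipping rule* $\psi(t)=\min\{\max\{t,\lambda\},1-\lambda\}$ has depth $\lambda$.

A point $x\in X$ is a *fixed point* if no update changes it. This means that, for every $j$,
$$l_j+\lambda(u_j-l_j)\le x_j\le u_j-\lambda(u_j-l_j). \tag{3}$$

A *run* starts in $X$ and updates the variables in any order in which each occurs infinitely often. A run has *bounded values* if $Ax+b$ and $f(x)$ stay bounded. Like Voráček & Werner (2024), we do not assume that $x$ itself is bounded, because in message passing $A$ typically has a non-trivial kernel.

### 2.1 Convergence Analysis

For $x\in X$, define the *slacks* $s_i(x)\ge0$ as follows. For $i\notin I$, let $s_i=-y_i$. For $i\in I$, let $s_i=f(x)-y_i$ in case (1) and $s_i=|y_i|$ in case (2).

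**Lemma 2.4.** Let $l_j<u_j$. As $x_j$ ranges over $[l_j,u_j]$, each $s_i$ is affine with slope $\pm a_{ij}$. At each end of the interval, some $s_i$ with $a_{ij}\neq0$ vanishes.

*Proof.* The function $f$ is constant on the interval, which gives the first claim in case (1). In case (2), a sum of convex terms can be constant only if each term is affine, so each $|y_i|$ with $i\in I$ is affine there.

Suppose that at one end all $s_i$ with $a_{ij}\ne0$ are positive. Then nearby values of $x_j$ are feasible, and $f$ is affine in $x_j$ near that end. Being constant on one side, it is constant on both. This contradicts the definition of the interval. ∎

We describe a non-trivial centering step on variable $j$ as follows. Let $L=u_j-l_j$, and parameterize the interval by the distance $\tau\in[0,L]$ from the end that is nearer to the starting point. The step increases $\tau$ from $\tau_0$ to $\tau_1$, where
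$$0\le\tau_0<\tau_1\le\lambda L.$$

**Definition 2.5.** An *energy* is a Lipschitz function $\Phi$ of the slack vector for which there is $\sigma>0$ such that every centering step of length $d$ increases $\Phi$ by at least $\sigma d$.

Descent steps may decrease an energy. The Lipschitz property will let us charge these losses to the objective.

Our first construction is the function of Voráček & Werner (2024) with its sign reversed, and the final estimate in the proof is theirs.

**Proposition 2.6.** If the problem has ratio at most $\kappa$ and $\lambda\le1/(1+\kappa)$, then
$$E(s)=\min_\pi\sum_{i\in[m]}(1+\kappa)^{\pi(i)}s_i$$
is an energy, where $\pi$ ranges over the permutations of $[m]$.

*Proof.* Let a centering step of length $d>0$ on variable $j$ change $s$ to $s'$. Let $J=\{i\mid a_{ij}\ne0\}$ and $a=\min_{i\in J}|a_{ij}|$. Only slacks in $J$ change.

By Lemma 2.4, some slack in $J$ vanishes at $\tau=0$. It increases, and at $\tau_1$ it is at most $\kappa a\lambda L$. Every decreasing slack is non-negative at $\tau=L$, so at $\tau_1$ it is at least $a(1-\lambda)L\ge\kappa a\lambda L$. Hence $\min_{i\in J}s'_i$ is attained by an increasing slack $i^*$.

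A permutation is optimal for $s'$ if it gives larger exponents to smaller entries, with ties broken arbitrarily. Choose an optimal $\pi$ such that $h=\pi(i^*)$ is the largest exponent in $J$. Then
$$E(s')-E(s)\ge\sum_{i\in J}(1+\kappa)^{\pi(i)}(s'_i-s_i)\ge ad(1+\kappa)^h-\kappa ad\sum_{k=1}^{h-1}(1+\kappa)^k=(1+\kappa)ad.\qquad∎$$

To obtain a depth that is independent of the coefficients, we replace the $m$ slacks with the $n$ numbers
$$r_k=\min_{i:\,a_{ik}\ne0}\frac{s_i}{|a_{ik}|},\qquad k\in[n].$$
The idea is that a centering step raises $\log r_j$ at least $\mu$ times faster than it lowers any other $\log r_k$. This suggests the function $\sum_k\log r_k$, but that function is not Lipschitz and equals $-\infty$ whenever a constraint is tight. We use instead
$$\Psi(r)=\min_{z\in\Pi}\sum_{k\in[n]}M^{z_k}r_k, \tag{4}$$
where $M>1$ and $\Pi$ is the convex hull of all permutations of the vector $(1,\dots,n)$. As a minimum of a compact family of linear functions, $\Psi$ is Lipschitz. It is a multiple of the geometric mean when the $r_k$ are comparable, and a sorted weighted sum when they are far apart.

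**Proposition 2.7.** If $\lambda<1/\Delta$ or $\lambda=1/n$, then an energy exists.

*Proof.* Let $V$ be the finite set of numbers $\pm a_{ij}/a_{ik}$ with $a_{ik}\ne0$. Let $K=\max V\ge1$, and take $M=2\mu K$ in (4).

Consider a centering step on variable $j$, and denote derivatives with respect to $\tau$ by primes. All functions below are Lipschitz. It therefore suffices to bound their derivatives at those $\tau\in(\tau_0,\tau_1)$ where they all exist.

*Rates of change of $r$.* By Lemma 2.4, $r_j=\min\{\tau,L-\tau\}$, so $r_j=\tau>0$ during the step. For $k\ne j$, the function $r_k$ is concave and non-negative on $[0,L]$, and $v_k=r_k'$ lies in $V$. Concavity gives $r_k+v_k(L-\tau)\ge0$. Since $L-\tau>\mu\tau$, we obtain
$$v_k<0\quad\Longrightarrow\quad\mu|v_k|\,r_j<r_k. \tag{5}$$

*Rate of change of $\Psi$.* Let $z$ attain the minimum (4) at the current $\tau$, and let $w_k=M^{z_k}\ge1$. With $w$ held fixed, the function $\sum_kw_kr_k-\Psi(r)$ is non-negative and vanishes at this $\tau$. Hence
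$$\Psi'=w_j+\sum_{k\ne j}w_kv_k.$$
By Lemma 2.8 below, each $k\neq j$ satisfies
$$w_kr_k\le w_jr_j\qquad\text{or}\qquad w_k\le w_j/M. \tag{6}$$
In the first case, (5) gives $-w_kv_k\le w_j/\mu$. In the second case, $-w_kv_k\le Kw_j/M=w_j/(2\mu)$. Moreover, $v_k=0$ unless $k$ shares a row with $j$. Therefore
$$\Psi'\ge w_j\Bigl(1-\frac{\Delta-1}{\mu}\Bigr).$$
If $\lambda<1/\Delta$, then $\mu>\Delta-1$ and $\Psi$ is an energy.

*The case $\lambda=1/n$.* Now $\mu=n-1$, so
$$\Psi'=\sum_{k\ne j}\Bigl(\frac{w_j}\mu+w_kv_k\Bigr) \tag{7}$$
is a sum of non-negative terms, but it may be arbitrarily small. We show that this happens only near finitely many rays, and we add a correction near each of them.

Let $\Omega$ be the finite set of vectors in $\mathbb R^n$ with entries in $\{1\}\cup\{\mu|v|\mid v\in V,\ v\ne0\}$. For $\omega\in\Omega$ and $0<\eta\le1$, put
$$H_\omega(r)=\max\Bigl\{0,\ (1+\eta)\min_k\frac{r_k}{\omega_k}-\frac1n\sum_k\frac{r_k}{\omega_k}\Bigr\}.$$
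If $H_\omega(r)>0$, then the numbers $r_k/\omega_k$ are positive and lie within a factor $1+n\eta$ of each other. Since $\Omega$ is finite, we can fix $\eta$ so small that $H_\omega$ and $H_{\tilde\omega}$ are simultaneously positive only if $\omega$ and $\tilde\omega$ are parallel. For parallel vectors, the two functions are positive multiples of each other. Let $H=\sum_{\omega\in\Omega}H_\omega$ and $\delta=\eta/(1+\eta)\le\frac12$. We claim that
$$\Psi'<\delta/\mu\quad\Longrightarrow\quad H'\ge1. \tag{8}$$

If $\Psi'<\delta/\mu$, then every term of (7) is less than $\delta w_j/\mu$. So for all $k\ne j$,
$$-w_kv_k>(1-\delta)w_j/\mu\ge w_j/(2\mu).$$
Thus $v_k<0$, and the second case of (6) is excluded. Define $\omega\in\Omega$ by $\omega_j=1$ and $\omega_k=\mu|v_k|$ for $k\ne j$. By (5) and the first case of (6),
$$r_j<\frac{r_k}{\omega_k}\le\frac{w_jr_j}{\mu w_k|v_k|}<\frac{r_j}{1-\delta}=(1+\eta)r_j .$$
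Hence, near the current $\tau$, the function $H_\omega$ is positive and its inner minimum is attained at $j$. This gives
$$H_\omega'=1+\eta-\frac1n\Bigl(1-\frac{n-1}\mu\Bigr)=1+\eta.$$
The other terms of $H$ either vanish near $\tau$ or are positive multiples of $H_\omega$. This proves (8).

Let $D>0$ bound $|H'|$ on all centering steps, and put $\Phi=\Psi+\frac{\delta}{2\mu D}H$. Where $\Psi'\ge\delta/\mu$, we have $\Phi'\ge\delta/(2\mu)$. Elsewhere, (8) and $\Psi'\ge0$ give $\Phi'\ge\delta/(2\mu D)$. So $\Phi$ is an energy. ∎

**Lemma 2.8.** Let $z$ attain the minimum (4), and let $j\ne k$. If $M^{z_k}r_k>M^{z_j}r_j$, then $z_k\le z_j-1$.

*Proof.* Write $z(S)=\sum_{i\in S}z_i$. By a theorem of Rado (1952), $\Pi$ consists of the vectors satisfying $z(S)\ge|S|(|S|+1)/2$ for all $S\subseteq[n]$, with equality for $S=[n]$.

Increasing $z_j$ and decreasing $z_k$ by the same small amount would decrease the sum in (4), so this move must leave $\Pi$. Hence the inequality is tight for some $S$ with $k\in S$ and $j\notin S$. It follows that
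$$z_k=z(S)-z(S\setminus\{k\})\le|S|,\qquad z_j=z(S\cup\{j\})-z(S)\ge|S|+1.\qquad∎$$

We can now prove the convergence theorem.

**Theorem 2.9.** Let the problem have $n$ variables and ratio at most $\kappa$. Let the rule have depth $\lambda$, where
$$\lambda\le\frac1n\qquad\text{or}\qquad\lambda\le\frac1{1+\kappa}\qquad\text{or}\qquad\lambda<\frac1\Delta.$$
Then every run $(x^t)$ with bounded values satisfies $\sum_t\|x^{t+1}-x^t\|<\infty$ and converges to a fixed point. In the cyclic order, a sweep that changes every variable by less than $\varepsilon$ occurs within $\mathcal O(1/\varepsilon)$ sweeps.

*Proof.* The slopes of $f$ in coordinate directions take finitely many values, and the slope is non-zero throughout a descent step. So there is $\gamma>0$ such that a descent step of length $d$ decreases $f$ by at least $\gamma d$. Centering steps preserve $f$, and $f$ stays bounded. Thus the descent steps have finite total length.

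Propositions 2.6 and 2.7 provide an energy $\Phi$. The slacks are Lipschitz in $x$, so all descent steps together decrease $\Phi$ by a finite amount. The slacks stay bounded, hence so does $\Phi$. Thus the centering steps have finite total length too. The run therefore converges to some $x^*\in X$. If its total length is $S$, then at most $S/\varepsilon$ sweeps change a variable by $\varepsilon$ or more.

It remains to show that $x^*$ is fixed. The minimum of $f$ over feasible $x_j$ is a polyhedral convex function of the other variables, so it is continuous on $X$. Write $f$ as a maximum of affine functions. Then $[l_j,u_j]$ is the solution set of finitely many linear inequalities in $x_j$, with constant coefficients and right-hand sides continuous in $x$. Hence $l_j$ and $u_j$ are continuous, and so is the update of variable $j$. Where $l_j=u_j$, this follows because the updated value always lies between $l_j$ and $u_j$. Each update is applied infinitely often, so each fixes $x^*$. ∎

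## 3 Linear Programs

A point is an *interior local minimum* if each $x_j$ lies in the relative interior of $[l_j,u_j]$. From such a point, no sequence of exact coordinate updates can decrease the objective (Werner & Průša, 2019). By (3), every fixed point of a rule of positive depth is an interior local minimum. Reducing the depth therefore keeps this guarantee.

**Corollary 3.1.** Let $n\ge2$, and let $f$ have bounded sublevel sets on $X$. Every run of the clipping rule with $\lambda=1/n$ converges to an interior local minimum. The same holds for the mid-point rule if $n=2$ or if $A\in\{-1,0,1\}^{m\times n}$.

*Proof.* The objective never increases, so every run has bounded values. Apply Theorem 2.9. ∎

In particular, dimension three in the cycling example of Voráček & Werner (2024) is the smallest possible. For sparse problems, Theorem 2.9 allows any depth below $1/\Delta$, however large $n$ is.

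**Example 3.2.** Consider minimizing $c^Tx+\sum_i\max\{(Bx+v)_i,0\}$ on a full-dimensional, possibly unbounded box. Suppose that $c$ and $B$ have entries in $\{-1,0,1\}$, and that each column of $B$ has at most two non-zeros. Dlask & Werner (2020, Theorem 1) proved that every interior local minimum of this problem is global. If the sublevel sets are bounded, Corollary 3.1 supplies the convergence that they assumed, so their mid-point method converges to a global minimizer.

## 4 Rules That Step Too Deep

All problems in this section have the zero objective, so $[l_j,u_j]$ is a chord of $X$. As noted by Voráček & Werner (2024), the same runs arise from feasible starting points in unconstrained minimization of $\max\{0,y_1,\dots,y_m\}$.

### 4.1 Problems Without Fixed Points

**Theorem 4.1.** Consider any rule of depth $\lambda$. If $\lambda>1/n$, there is a problem with $n$ variables on which every run has bounded values, but neither $x$ nor $Ax+b$ converges in any run. If $\kappa\ge1$ and $\lambda>1/(1+\kappa)$, there is a problem with ratio at most $\kappa$ that has the same property. Neither problem has a fixed point.

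*Proof.* We take $X=\{x\mid s=\mathbf 1+Bx\ge0\}$, where each column of $B$ is non-zero and sums to zero. Then Assumption 2.1 holds and $\sum_is_i=m$, so all runs have bounded values. The distances from $x_j$ to the two ends of its interval are
$$\alpha_j=\min_{i:\,B_{ij}>0}\frac{s_i}{B_{ij}},\qquad\beta_j=\min_{i:\,B_{ij}<0}\frac{s_i}{|B_{ij}|}.$$
Condition (3) reads
$$\beta_j\le\mu\alpha_j\quad\text{and}\quad\alpha_j\le\mu\beta_j. \tag{9}$$
The change of $x_j$ in an update is a continuous function of $s$. So if $s$ converged, its limit would satisfy (9) for all $j$. It suffices to show that no non-zero $s\ge0$ does so.

Let $\lambda>1/n$, that is, $\mu<n-1$. Let $B$ be the $n\times n$ matrix with $n-1$ on the diagonal and $-1$ elsewhere. If the smallest slack $s_j$ is positive, then
$$\beta_j\ge s_j=(n-1)\alpha_j>\mu\alpha_j.$$
If the smallest slack is zero, let $s_j$ be the largest one. Then $\alpha_j>0=\beta_j$. In both cases, (9) fails.

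Now let $\lambda>1/(1+\kappa)$, that is, $\mu<\kappa$. Choose positive integers $g,h$ with $\mu<h/g\le\kappa$, and let $m=g+h$. Let the columns of $B$ be all cyclic shifts of the two vectors
$$(\underbrace{h,\dots,h}_{g},\underbrace{-g,\dots,-g}_{h}),\qquad(g,-g,0,\dots,0).$$
If the smallest slack $s_i$ is positive, take a column of the first kind with $B_{ij}=h$. Then $\alpha_j=s_i/h$ and $\beta_j\ge s_i/g>\mu\alpha_j$. Otherwise $s_i>0=s_{i+1}$ for some $i$, with indices modulo $m$, and a column of the second kind gives $\alpha_j>0=\beta_j$. Again (9) fails. ∎

Together, Theorems 2.9 and 4.1 show that the thresholds $1/n$ and $1/(1+\kappa)$ are exact.

### 4.2 Cycles in Bounded Polytopes

The polyhedra above contain lines. We now show that restricting to bounded feasible sets leaves the threshold $1/(1+\kappa)$ unchanged, and raises the threshold $1/n$ by a factor of at most $2+o(1)$.

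**Proposition 4.2.** If $\kappa\ge1$ and $\lambda>1/(1+\kappa)$, then every rule of depth $\lambda$ cycles, in the cyclic order, on some parallelepiped with ratio at most $\kappa$.

*Proof.* For $0<t<\lambda$, the number $\rho=(1-\psi(t))/t$ exceeds $1$, and it tends to $\mu<\kappa$ as $t\to\lambda$. Fix $t$ with $\rho\le\kappa$. Let
$$L=\frac{2}{\psi(t)-t},\qquad\alpha=tL,\qquad\beta=(1-\psi(t))L=\rho\alpha.$$
On the interval $[-1-\alpha,\,1+\beta]$, the rule moves $-1$ to $1$.

Choose $n\ge2$ with $2(n-1)\ge(\rho-1)\beta$. Define $X$ by
$$|z_i(x)|\le\beta+\rho+n-1,\qquad z_i(x)=\rho x_i+\sum_{k>i}x_k-\sum_{k<i}x_k,\qquad i\in[n].$$
The matrix of the map $z$ is $\rho$ times the identity plus a skew-symmetric matrix. It is therefore invertible, and $X$ is a parallelepiped.

Consider $x=(\xi,-1,\dots,-1)$. Here $z_1=\rho\xi-(n-1)$, so the first constraint reads
$$-1-\alpha\le\xi\le1+\frac{\beta+2(n-1)}{\rho},$$
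and the right-hand side is at least $1+\beta$. For $i\ge2$, we have $z_i=(2i-2-n)-\rho-\xi$, where $|2i-2-n|\le n-2$. These constraints hold whenever $|\xi|\le1+\beta$, and the one with $i=2$ fails for $\xi>1+\beta$. Since $\alpha<\beta$, the chord is exactly $[-1-\alpha,1+\beta]$.

So the first update takes $-\mathbf 1$ to $(1,-1,\dots,-1)$. The map $x\mapsto(x_2,\dots,x_n,-x_1)$ takes this point back to $-\mathbf 1$. It also preserves $X$, because it takes $z$ to $(z_2,\dots,z_n,-z_1)$. By induction, every update flips the sign of its variable. The run returns to $-\mathbf 1$ after two sweeps. ∎

**Example 4.3.** For the mid-point rule, $\beta=\alpha+2$, so the condition on $n$ reads $n\ge\rho+1$. Thus three variables suffice for every $\rho\in(1,2]$, and the coefficients can be arbitrarily close to $\pm1$. For $\rho=2$ we obtain
$$|2x_1+x_2+x_3|\le8,\qquad|-x_1+2x_2+x_3|\le8,\qquad|-x_1-x_2+2x_3|\le8.$$
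Starting from $-\mathbf 1$, every chord is $[-3,5]$ in odd sweeps and $[-5,3]$ in even sweeps. The iterates follow six edges of a cube, as in the examples of Powell (1973) and Voráček & Werner (2024).

**Proposition 4.4.** If $h\ge2$ and $\lambda>1/(h-1)$, then every rule of depth $\lambda$ cycles, in a suitable periodic order, on some bounded polytope in $\mathbb R^{2h}$.

*Proof.* Let $t=1/(h-1)$, $L=1/(\psi(t)-t)$, $\alpha=tL$ and $\beta=(1-\psi(t))L$. Let $g=(\beta-\alpha)/2>0$, and choose a positive integer $N$ with $2gL/(hN)\le\alpha$.

Let $P\subset\mathbb R^h$ be the path from $0$ to $N\mathbf 1$ that raises coordinates $1,\dots,h$ by one in turn, $N$ times over. Define
$$e_j(x)=x_j-\frac1{h-1}\sum_{k\ne j}x_k+\frac{j-1}{h-1}-\frac12,\qquad\theta(x)=1-\frac2{hN}\sum_kx_k.$$
Along $P$, the function $\theta$ falls from $1$ to $-1$. The function $e_j$ rises from $-\frac12$ to $\frac12$ on every edge in direction $j$, and falls by $1/(h-1)$ on every other edge. Hence $|e_j|\le\frac12$ on $P$.

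Let $X$ consist of the pairs $(x,\tilde x)\in[-L,N+L]^{2h}$ such that, for all $j\in[h]$,
$$|e_j(x)-g\theta(\tilde x)|\le L/2,\qquad|e_j(\tilde x)+g\theta(x)|\le L/2. \tag{10}$$
On $P\times P$, all constraints (10) have slack at least $L/2-\frac12-g=\alpha$. Each variable has its own constraint in (10), which confines it to an interval of length $L$. Moving within this interval respects the box, and changes any other constraint by at most $\max\{L/(h-1),\,2gL/(hN)\}=\alpha$. So this interval is the chord.

If $\tilde x=0$, the chord of $x_j$ is given by $-\frac12-\alpha\le e_j(x)\le\frac12+\beta$, and the rule moves $e_j$ from $-\frac12$ to $\frac12$. Updating the variables in the order of the edges of $P$ therefore moves $x$ along $P$. If $\tilde x=N\mathbf 1$, the chord is reflected, and the reverse order moves $x$ back along $P$. Likewise, $\tilde x$ moves forward when $x=N\mathbf 1$ and back when $x=0$. This gives the cycle
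$$(0,0)\to(N\mathbf 1,0)\to(N\mathbf 1,N\mathbf 1)\to(0,N\mathbf 1)\to(0,0).\qquad∎$$

### 4.3 Arbitrary Rules

One might hope that some rule outside Definition 2.2 converges on all problems. Such a rule could be asymmetric, or depend on the length and position of the interval. Continuity alone excludes this.

**Theorem 4.5.** Let $\chi(J,\xi)$ be a point in the interior of $J$, defined for every interval $J=[l,u]$ with $l<u$ and every $\xi\in J$, and continuous in $(l,u,\xi)$. Then the updates $x_j\gets\chi([l_j,u_j],x_j)$, taken in the cyclic order, cycle on some bounded polytope.

*Proof.* We have $\chi([0,1],0)>0>\chi([-1,0],0)$. By continuity, there is $\epsilon\in(0,1)$ with $\chi([-\epsilon,1],0)>0>\chi([-1,\epsilon],0)$. By continuity again, there is $q\in(0,\epsilon)$ such that
$$\chi([-\epsilon,1],\xi)>q\quad\text{and}\quad\chi([-1,\epsilon],\xi)<0\qquad\text{for }\xi\in\{0,q\}.$$
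The intervals $J_\theta=[-\epsilon-\theta,\,1-\theta]$ with $0\le\theta\le1-\epsilon$ interpolate between these two intervals, and all contain $[-\epsilon,\epsilon]$. By the intermediate value theorem, there are $\theta^+$ and $\theta^-$ in this range with
$$\chi(J_{\theta^+},0)=q,\qquad\chi(J_{\theta^-},q)=0.$$

Choose $n$ with $2/((n-1)q)\le\epsilon-q$. Let $X$ consist of the points $x\in[-1,1]^n$ that satisfy the linear constraints
$$-\epsilon\le x_j+\theta_j(x)\le1,\qquad\theta_j(x)=\theta^-+\frac{\theta^+-\theta^-}{(n-1)q}\Bigl(\sum_{k<j}x_k+\sum_{k>j}(q-x_k)\Bigr),\qquad j\in[n].$$
On $\{0,q\}^n$, each $\theta_j(x)$ lies between $\theta^-$ and $\theta^+$, so these constraints have slack at least $\epsilon-q$. Moving $x_j$ within $J_{\theta_j(x)}\subseteq[-1,1]$ changes every other $\theta_k$ by at most $2/((n-1)q)$. Hence the chord in direction $j$ is $J_{\theta_j(x)}$.

Start from $x=0$. By induction on $j$, the first sweep finds $\theta_j=\theta^+$ when it reaches variable $j$, and sets $x_j=q$. The second sweep finds $\theta_j=\theta^-$ and sets $x_j=0$. ∎

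## 5 Conclusion

We determined how deep coordinate descent may step into the interval of minimizers. The largest safe depth is $1/n$ for problems with $n$ variables, and $1/(1+\kappa)$ for problems with coefficient ratio $\kappa$. No continuous interior rule that sees only the interval and the current value converges on all problems, but one does as soon as it is also told the number of variables.

The constants in our $\mathcal O(1/\varepsilon)$ bound depend on the problem and the run, and may be exponential in the problem size. The restriction to piecewise-affine objectives matters, since exact coordinate descent can fail to converge on a smooth convex function of two variables (Bolte & Pauwels, 2022).

We leave two questions open. For bounded polytopes in even dimension $n$, we located the threshold only between $1/n$ and $2/(n-2)$. We also did not treat block updates, where the minimizers form a polytope and a suitable notion of depth is needed first.
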